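\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\fma}{fma}
\DeclareMathOperator{\hypot}{hypot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\begin{document}
\title{Elementwise accurate and correctly rounded SVD\\ of general real and complex matrices of order two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direct method for the singular value decomposition (SVD) of real and complex matrices of order two is presented. For every input with finite elements, it computes both singular values, all elements of the singular vectors, and the triangular factor to high relative accuracy. Neither a wider datatype nor a hypothesis on underflow or on the gap between the singular values is needed. The arithmetic is binary, of at least single precision, with rounding to nearest, $\fma$, and a correctly rounded $\hypot$, and numbers are kept as exponent--mantissa pairs. A real matrix takes 42 arithmetic operations, and no relative error exceeds $10.01\eps$, where $\eps$ is the unit roundoff. A second, much slower method rounds all these outputs correctly, in a number of operations that depends neither on the precision nor on the exponent range. As an application, the Kogbetliantz method with scaled greedy pivoting is shown to be relatively accurate on full matrices that are sufficiently diagonally dominant after scaling.
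\end{abstract}

\section{Introduction}\label{s:1}
Each step of the Kogbetliantz method~\cite{Kog55} diagonalizes a submatrix of order two, so the accuracy of the whole method rests on that of one small SVD. Let $G$ be a real or complex matrix of order two, with the SVD $G=U\Sigma V^*$, where $\Sigma=\diag(\sigma_1,\sigma_2)$ and $\sigma_1\ge\sigma_2\ge0$. Let $R$ be the non-negative upper triangular factor in the column-pivoted URV factorization $G=U_+RV_+^*$. This work asks how accurately the \emph{individual elements} of $R$, $U$, $\Sigma$, and $V$ can be computed in the working precision, when $G$ is only known to be finite.

For real triangular matrices, barring underflow and overflow, the outputs of LAPACK's \texttt{xLASV2}~\cite{LAPACK} are relatively accurate. Hari and Mateja\v{s}~\cite{HM09} analyze this routine and an alternative to it. A similar result is known for the Jacobi rotations of Hermitian matrices~\cite{NovJ}. For general matrices, an accurate rank-revealing decomposition gives accurate singular values, but its bounds for the vectors are normwise and depend on the relative gap~\cite{DGESVD}. The dedicated methods of order two~\cite{QW02,Nov20,Nov24} triangularize $G$ first.

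The closest result is Novakovi\'c's~\cite[Theorem~3.4]{Nov24}. For a real $G$, if no underflow occurs, it bounds the relative errors in $R$ by about $4.5\eps$, with one element evaluated in a wider datatype. Accuracy of both singular values is observed there, but not proved, for elements spanning about half of the exponent range. The left singular vectors come from a heuristic, and the complex case has no error bound. That theorem is improved here as follows.
\begin{enumerate}
\item The hypothesis on underflow and the wider datatype are removed, and the bounds are extended from $R$ to \emph{all} elements of the SVD, and to complex matrices (Theorem~\ref{t:main}). As in~\cite{Nov24}, a correctly rounded $\hypot$ and exponent--mantissa pairs are used.
\item At a higher but bounded cost, all bounds are lowered to the best possible: each real and imaginary part of each output is correctly rounded (Theorem~\ref{t:cr}).
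\item No better constant for $R$ could have secured the singular vectors, since even the correct rounding of $R$ can turn them by almost $\pi/4$ (Proposition~\ref{p:R}).
\item The elementwise bounds imply relative accuracy of a Kogbetliantz step on full matrices whose scaled off-diagonal norm is at most $1/2$ (Theorem~\ref{t:step}). Mateja\v{s} and Hari~\cite{MH10,MH15} proved results of this kind for triangular matrices.
\end{enumerate}

The exact formulas used here are classical~\cite{Blinn,Hahn}, and the half-angle step is the usual complex square root~\cite{Kahan87}. Kahan's determinant algorithm is suggested for $R$ in~\cite{Nov24}, where a fused dot product of length four is also proposed as a way to evaluate the denominator of the rotation's tangent. The main observation below is that this denominator need not be relatively accurate. An error that is small compared with $\sigma_1^2-\sigma_2^2$ suffices, and in the real case ordinary operations attain it. The second method combines Shewchuk's exact arithmetic~\cite{She97} with the standard comparison against midpoints. Correct rounding of simpler expressions, such as $ab+cd$, is treated in~\cite{GMO26}.

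Section~\ref{s:2} sets up the arithmetic. The two methods are derived and analyzed in Section~\ref{s:3}. Section~\ref{s:4} gives hard inputs and the application to larger matrices, and Section~\ref{s:5} lists what remains open.

\section{Floating-point prerequisites}\label{s:2}
The working datatype is binary, with $p\ge24$ significand bits and $\eps=2^{-p}$, and its normal range contains $[2^{-3p},2^{3p}]$. The standard single, double, and quadruple precisions qualify. Rounding is to nearest, with ties to even, and $\fma$ is available. Wherever $\hypot$ appears, it is the correctly rounded value of $\sqrt{x^2+y^2}$.

Following~\cite{Nov24}, a non-zero number $x=2^{e_x}f_x$ is stored as an integer $e_x$ and a working-precision mantissa $f_x$, $1\le|f_x|<2$. Integer overflow is disregarded; for order two, the exponents stay within a fixed multiple of the working exponent range. Let $\F$ consist of zero and all such numbers. It contains every finite working value, subnormals included, and its members in the normal range convert back exactly. From now on $\fl$ rounds to $\F$, and acts on real and imaginary parts separately.

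\begin{lemma}\label{l:pairs}
For arguments in $\F$, each of $\fl(xy+z)$, $\fl(x/y)$, $\fl(\sqrt x)$, and $\hypot(x,y)$, when defined, takes at most one working-precision operation of the same kind, and a bounded number of comparisons and exponent manipulations. That operation neither overflows nor underflows.
\end{lemma}
\begin{proof}
Rounding to $\F$ commutes with scaling by powers of two. This settles the quotient, the square root (after making the exponent even), and the cases with a zero argument.

For $xy+z$, it remains to round $\Pi+2^kf_z$, where $\Pi=f_xf_y$, $1\le|\Pi|<4$, and $k=e_z-e_x-e_y$. If $k\ge p+3$, the neighbors of $2^kf_z$ in $\F$ are at least $8$ away from it, so the result is $z$. If $k\le1-2p$, then $|2^kf_z|<2^{2-2p}$, while $\Pi$ and all midpoints of $\F$ of magnitude at least $1/2$ are multiples of $2^{2-2p}$. The result is then independent of $k$, and $k$ is reset to $1-2p$. For $1-2p\le k\le p+2$, the exact value is a multiple of $2^{2-3p}$ of magnitude below $2^{p+4}$, so it is zero or in the normal range.

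For $\hypot$, let $|x|\ge|y|$ and $k=e_y-e_x$. If $k<-p$, then $\sqrt{x^2+y^2}-|x|\le y^2/(2|x|)<2^{e_x-p}$, and the result is $|x|$. Otherwise it is $2^{e_x}\hypot(f_x,2^kf_y)$.
\end{proof}

Sums and products are special cases of $\fma$. Hence every result stated for an unbounded exponent range holds in $\F$. Two such results are needed. Let $\gamma_k=k\eps/(1-k\eps)$.
\begin{itemize}
\item[(K)] Kahan's algorithm evaluates $ab+cd$ in four operations, as $w=\fl(cd)$ followed by $\fl(\fma(a,b,w)+\fma(c,d,-w))$. Its relative error is at most $2\eps$~\cite{JLM13}.
\item[(S)] Let $s$ be the exact sum of $\ell$ members of $\F$. \textsc{Grow-Expansion} and \textsc{Compress}~\cite[Theorems~10 and~23]{She97} return, in $O(\ell^2)$ operations, a leading component $s'\in\F$ with $|s'-s|\le2\eps|s'|$. Thus $|s'-s|\le\gamma_2|s|$.
\end{itemize}
A \emph{list} is a finite sequence in $\F$ that stands for its exact sum. Lists are added by concatenation. They are multiplied term by term, using the exact identity $xy=\fl(xy)+\fma(x,y,-\fl(xy))$. Therefore (S) evaluates any fixed polynomial with dyadic coefficients, with the correct sign, in a bounded number of operations.

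Computed quantities are underlined. Put $\lambda=1.0001\eps$, and say that $\ul x$ has \emph{count} $k$ if $\ul x=x\mathrm e^{\delta}$ for some $\delta\in\mathbb C$ with $|\delta|\le k\lambda$. Since $\eps\le2^{-24}$,
\begin{equation}
-\ln(1-\gamma_k)\le k\eps/(1-2k\eps)\le k\lambda,\qquad k\le 100.\label{e:gam}
\end{equation}
Thus a relative error of at most $\gamma_k$ gives count $k$. In particular, a rounding has count $1$, and (K) and (S) have count $2$, also when applied to both parts of a complex number. Conversely, count $k\le100$ implies $|\ul x-x|\le1.001k\eps|x|$.

Counts add under products and quotients, and are halved by an exact square root. For sums of terms of one sign, maxima, and Euclidean norms, the largest count of an argument is inherited. Conjugation, the modulus, and the phase $\sg x=x/|x|$ (with $\sg0=1$) do not increase a count. For real numbers the last two operations are exact. For complex ones they are computed as $\hypot(\Re x,\Im x)$ and $\fl(x/\hypot(\Re x,\Im x))$, which adds $1$ and $2$, respectively. A complex product is computed by (K), which adds $2$.

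\section{A direct SVD of general matrices of order two}\label{s:3}
The method has three phases: evaluation of a few quadratic forms (Section~\ref{ss:3.1}), a half-angle step on each side of $G$ (Section~\ref{ss:3.2}), and assembly of the factors (Section~\ref{ss:3.3}). Correct rounding is the subject of Section~\ref{ss:3.4}.

\subsection{The quadratic forms}\label{ss:3.1}
Let $G=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]\ne0$, with all real and imaginary parts in $\F$. Let $h_1$ and $h_2$ be the squared norms of its columns, $F=h_1+h_2$, $\rho=\sigma_1^2-\sigma_2^2$, and
\begin{equation}
\begin{gathered}
P=|a|^2-|d|^2,\qquad Q=|c|^2-|b|^2,\qquad \Delta=ad-bc,\\
A_V=P+Q,\quad B_V=2(a\bar b+c\bar d),\qquad A_U=P-Q,\quad B_U=2(\bar ac+\bar bd).
\end{gathered}\label{e:forms}
\end{equation}
With $M(A,B)=\left[\begin{smallmatrix}A&\bar B\\B&-A\end{smallmatrix}\right]$, multiplying out gives
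\[
2G^*G=FI+M(A_V,B_V),\qquad 2GG^*=FI+M(A_U,B_U).
\]
Hence $\rho^2=A_V^2+|B_V|^2=A_U^2+|B_U|^2$. The elements of $R$ and the singular values are
\begin{equation}
r_{11}=\sqrt{\max\{h_1,h_2\}},\quad r_{12}=\frac{|B_V|}{2r_{11}},\quad r_{22}=\frac{|\Delta|}{r_{11}},\quad
\sigma_1=\sqrt{\frac{F+\rho}2},\quad\sigma_2=\frac{|\Delta|}{\sigma_1}.\label{e:R}
\end{equation}
For a real $G$, from $(\sigma_1\pm\sigma_2)^2=F\pm2|\Delta|$ it also follows that
\begin{equation}
2\sigma_1=\sqrt{(a+d)^2+(c-b)^2}+\sqrt{(a-d)^2+(c+b)^2}.\label{e:s1}
\end{equation}

For $x\in\mathbb C^2$, let $x^\perp=(-\bar x_2,\bar x_1)^T$. Any unit eigenvector $v$ of $G^*G$ for $\sigma_1^2$ determines an SVD, by
\begin{equation}
u=Gv/\sigma_1,\qquad V=[v,\ v^\perp],\qquad U=[u,\ (\sg\Delta)u^\perp].\label{e:UV}
\end{equation}
Indeed, $Gv^\perp$ is orthogonal to $u$, so it equals $\mu u^\perp$ for some $\mu$. Taking determinants gives $\sigma_1\mu=\Delta$.

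If $G$ is real, $B_U$, $B_V$, and $\Delta$ are computed by (K), while
\[
\ul P=\fl(\fl(a+d)\fl(a-d)),\qquad \ul Q=\fl(\fl(c+b)\fl(c-b)).
\]
If $G$ is complex, then $P$, $Q$, $h_1$, $h_2$, and the parts of $B_U$, $B_V$, and $\Delta$ are sums of four real products each, and are computed by (S). In both cases $\ul{A_V}=\fl(\ul P+\ul Q)$ and $\ul{A_U}=\fl(\ul P-\ul Q)$. These last two operations may cancel, but Lemma~\ref{l:forms} shows that they do no harm.

\begin{lemma}\label{l:forms}
Let $(A,B)$ be $(A_U,B_U)$ or $(A_V,B_V)$, and let $\beta$ be the computed modulus of $\ul B$. Put $\kappa=4$ for a real $G$, and $\kappa=3$ for a complex one. Then $\ul B$ and $\ul\Delta$ have count $2$, $\beta$ approximates $|B|$ with count $6-\kappa$, and
\begin{equation}
|\ul A-A|\le\gamma_\kappa\rho.\label{e:A}
\end{equation}
Moreover, $\ul\rho=\hypot(\ul A,\beta)$ has count $7$.
\end{lemma}
\begin{proof}
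The counts of $\ul B$, $\ul\Delta$, and $\beta$ follow from (K) and (S). Including the last addition, each of $P$ and $Q$ enters $\ul A$ with a relative error of at most $\gamma_\kappa$. So $|\ul A-A|\le\gamma_\kappa(|P|+|Q|)$, and~\eqref{e:A} follows from
\[
|P|+|Q|=\max\{|P+Q|,|P-Q|\}=\max\{|A_V|,|A_U|\}\le\rho.
\]
By~\eqref{e:A} and the triangle inequality, $(\ul A^2+|B|^2)^{1/2}$ approximates $\rho$ with count $\kappa$. Replacing $|B|$ by $\beta$ adds $6-\kappa$, and the rounding adds $1$.
\end{proof}

In particular, $\ul\rho=0$ if and only if $\rho=0$.

\subsection{The half-angle step ($\rho>0$)}\label{ss:3.2}
For either pair $(A,B)$, compute $N=\fl(\ul\rho+|\ul A|)$, $L=\hypot(N,\beta)$, and
\begin{equation}
\ul y=\fl((N,\ul B)^T/L),\ \ j=1\quad\text{if }\ul A\ge0;\qquad
\ul y=\fl((\overline{\ul B},N)^T/L),\ \ j=2\quad\text{if }\ul A<0.\label{e:half}
\end{equation}
The sign of $\ul A$ may differ from that of $A$. The next lemma allows for this.

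\begin{lemma}\label{l:half}
The matrix $M(A,B)$ has a unit eigenvector $y$ for the eigenvalue $\rho$, with $y_j>0.707$, such that both elements of $\ul y$ have count $10$ for a real $G$, and count $13$ for a complex one.
\end{lemma}
\begin{proof}
Swapping the two coordinates turns $M(A,B)$ into $M(-A,\bar B)$, so assume $\ul A\ge0$. If $B=0$, then $A=\rho$ by~\eqref{e:A}, and $\ul y=y=(1,0)^T$. Otherwise, for either sign of $A$, take
\[
y=\frac{(1,\ t\sg B)^T}{\sqrt{1+t^2}},\qquad t=\frac{|B|}{A+\rho}=\mathrm e^{-g(A,|B|)},\qquad g(\xi,\eta)=\arsinh\frac\xi\eta.
\]
For $\eta>0$, it holds $\partial g/\partial\xi=(\xi^2+\eta^2)^{-1/2}$ and $|\partial g/\partial\ln\eta|\le1$.

First move $\xi$ from $A$ to $\ul A$, keeping $\eta=|B|$. On this path $(\xi^2+\eta^2)^{1/2}\ge\rho-|\xi-A|$. By~\eqref{e:A} and~\eqref{e:gam}, $g$ changes by at most
\[
\int_0^{\gamma_\kappa\rho}\frac{\mathrm ds}{\rho-s}=-\ln(1-\gamma_\kappa)\le\kappa\lambda.
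\]
Then move $\eta$ from $|B|$ to $\beta$, which changes $g$ by at most $(6-\kappa)\lambda$. Therefore $\beta/(\ul A+(\ul A^2+\beta^2)^{1/2})$ approximates $t$ with count $6$. Since $\ul A\ge0$, $N$ approximates the denominator of this fraction with count $2$. So $\beta/N$ approximates $t$ with count $8$.

The logarithms of $1/\sqrt{1+t^2}$ and $t/\sqrt{1+t^2}$ are $1$-Lipschitz functions of $\ln t$. Hence the elements of $(N,\beta)/\sqrt{N^2+\beta^2}$ approximate $y_1$ and $|y_2|$ with count $8$. As $\beta\le N$, this gives $y_1\ge\mathrm e^{-8\lambda}/\sqrt2>0.707$. The roundings in $L$ and in the division raise the counts to $10$. Finally, $\ul{y_2}$ carries the factor $\ul B/\beta$. It equals $\sg B$ in the real case, and approximates $\sg B$ with count $3$ in the complex case.
\end{proof}

\subsection{The factor $R$ and the SVD of $G$}\label{ss:3.3}
The two half-angle steps are independent, so they give $u$ only up to a phase. One element of $Gv$ recovers that phase, as shown in Algorithm~\ref{a:svd}.

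\begin{algorithm}[hbtp]
\caption{The factor $R$ and the SVD of $G\ne0$, with all operations in $\F$.}\label{a:svd}
\begin{algorithmic}[1]
\STATE compute the forms~\eqref{e:forms}, and $\beta$ and $\ul\rho$ for both sides, as in Section~\ref{ss:3.1}
\IF{$G$ is real}
\STATE $\ul{r_{11}}=\max\{\hypot(a,c),\hypot(b,d)\}$; get $\ul{\sigma_1}$ from~\eqref{e:s1} by two calls of $\hypot$
\ELSE
\STATE get $\ul{r_{11}}$ and $\ul{\sigma_1}$ from~\eqref{e:R}, with $\ul F=\fl(\ul{h_1}+\ul{h_2})$
\ENDIF
\STATE get $\ul{r_{12}}$, $\ul{r_{22}}$, and $\ul{\sigma_2}$ from~\eqref{e:R}; replace $\ul{\sigma_2}$ by $\min\{\ul{\sigma_1},\ul{\sigma_2}\}$
\IF{$\ul\rho=0$}
\STATE $\ul v=(1,0)^T$;\quad $\ul u=\fl((a,c)^T/\ul{\sigma_1})$
\ELSE
\STATE get $\ul v$ from~\eqref{e:half} for $(A_V,B_V)$, and $\ul y$ and $j$ from~\eqref{e:half} for $(A_U,B_U)$
\STATE compute $\ul z\approx(G\ul v)_j$ by (K) if $G$ is real, and by (S) otherwise
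\STATE compute $\ul u\approx(\sg\ul z)\,\ul y$
\ENDIF
\STATE form $\ul V$ and $\ul U$ from $\ul v$, $\ul u$, and $\ul\Delta$, as in~\eqref{e:UV}
\end{algorithmic}
\end{algorithm}

\begin{table}[hbtp]
\centering
\caption{Bounds on the relative errors, in units of $1.001\eps$. The first row is the worst case over the sign patterns of $G$.}\label{t:k}
\smallskip
\begin{tabular}{lcccccc}
\hline
&$r_{11}$&$r_{12},r_{22}$&$\sigma_1$&$\sigma_2$&$v_{il}$&$u_{il}$\\
\hline
\cite{Nov24}, real $G$, no underflow&1&4.5&--&--&--&--\\
Algorithm~\ref{a:svd}, real $G$&1&4&3&6&10&10\\
Algorithm~\ref{a:svd}, complex $G$&2&6&5&9&13&44\\
Theorem~\ref{t:cr}, real or complex $G$&1&1&1&1&1&1\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{t:main}
In the arithmetic of Section~\ref{s:2}, let $G\ne0$ be a real or complex matrix of order two, with all parts of its elements in $\F$. Then $G$ has an exact SVD $U\Sigma V^*$ such that every element $x$ of $R$, $U$, $\Sigma$, and $V$ is computed by Algorithm~\ref{a:svd} with
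\[
|\ul x-x|\le1.001k\eps|x|,
\]
where $k$ is given in Table~\ref{t:k}. For a real $G$, at most 42 arithmetic operations are performed, not counting comparisons, sign changes, and exponent manipulations. In that case each of $X=\ul U$ and $X=\ul V$ also satisfies $X^TX=(1+\theta)I$, with $|\theta|\le4.004\eps$.
\end{theorem}
\begin{proof}
It is shown that the tabulated values are counts.

Let $G$ be real. Then $\ul{r_{11}}$ has count $1$, so $\ul{r_{12}}$ and $\ul{r_{22}}$ have count $2+1+1$. In~\eqref{e:s1}, the inner sums, $\hypot$, and the outer sum contribute one each. So $\ul{\sigma_1}$ has count $3$, and $\ul{\sigma_2}$ has count $2+3+1$.

Let $G$ be complex. Then $\ul{r_{11}}$ has count $2/2+1$, so $\ul{r_{12}}$ and $\ul{r_{22}}$ have count $3+2+1$. Since $\ul F$ and $\ul\rho$ have counts $3$ and $7$, $\ul{\sigma_1}$ has count $(7+1)/2+1=5$, and $\ul{\sigma_2}$ has count $3+5+1$.

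In both cases, taking the minimum can only lower $\ul{\sigma_2}$ to $\ul{\sigma_1}\ge\sigma_2\mathrm e^{-5\lambda}$, so its count is preserved.

If $\rho=0$, then $v=(1,0)^T$ is admissible in~\eqref{e:UV}, and $\ul u$ has count $4$ in the real case and $6$ in the complex one. If $\rho>0$, let $v$ and $y$ be the exact vectors from Lemma~\ref{l:half}, and define the SVD by~\eqref{e:UV}. This settles $V$. The eigenvalue $\sigma_1^2$ of $GG^*$ is simple, so $u=\zeta y$ with $|\zeta|=1$. Thus $z=(Gv)_j=\sigma_1\zeta y_j$ satisfies $\sg z=\zeta$ and $|z|>0.707\sigma_1$. Also,
\[
|(G\ul v)_j-z|\le\sigma_1\|\ul v-v\|_2\le13.013\,\eps\sigma_1<18.5\,\eps|z|.
\]
Therefore $\ul z$ has count $19+2=21$. In the real case $\sg\ul z=\zeta$ and $\sg\ul\Delta=\sg\Delta$ exactly, so $\ul U$ has count $10$. In the complex case the computed $\sg\ul z$ has count $23$, and $\ul u$ has count $23+13+2=38$. The computed $\sg\ul\Delta$ has count $4$, so for any $\rho$ the second column of $\ul U$ has count at most $38+4+2=44$.

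For a real $G$, the forms take $4+2+2+3\cdot4=20$ operations. A further $4$ are needed for $R$, $4$ for $\Sigma$, $5$ for each half-angle step (including $\ul\rho$), and $4$ for $\ul z$. The total is $42$.

The two columns of $X$ are exactly orthogonal and of equal length. The first one is $(1,0)^T$, or is obtained by dividing a vector by its correctly rounded norm. This includes $\ul u$ for $\rho=0$, since then one term in~\eqref{e:s1} vanishes and $\ul{\sigma_1}=\hypot(a,c)$. Its squared length therefore approximates $1$ with count $4$.
\end{proof}

By Lemma~\ref{l:pairs}, no step overflows, underflows, or leaves the working precision. Note also that the pattern of zeros of $G$ is never examined, and that exact zeros in the outputs are reproduced.

\subsection{Correct rounding}\label{ss:3.4}
Correct rounding makes sense only for a specified SVD. With $(A,B)=(A_V,B_V)$, call the SVD~\eqref{e:UV} \emph{normalized} if $v=w/\|w\|_2$, where $w=(1,0)^T$ for $\rho=0$, and otherwise
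\[
w=(\rho+A,\ B)^T\quad\text{if }A\ge0,\qquad w=(\bar B,\ \rho-A)^T\quad\text{if }A<0.
\]
Let $\mathcal K$ be the set of expressions $X_0+X_1\rho$, where $X_0$ and $X_1$ are lists. Since $\rho^2=A^2+|B|^2$ is a list, sums and products in $\mathcal K$ can be formed exactly.

\begin{lemma}\label{l:K}
Any $X=X_0+X_1\rho\in\mathcal K$ can be evaluated with count $8$, and so with the exact sign, in a number of operations that depends only on the lengths of the lists.
\end{lemma}
\begin{proof}
Evaluate $X_0$, $X_1$, and $\rho^2$ by (S), and take the square root of the last. All three results have count $2$. If $X_0X_1\ge0$, one $\fma$ gives $X$ with count $5$. Otherwise, use
\[
X=(X_0^2-X_1^2\rho^2)/(X_0-X_1\rho).
\]
The denominator is non-zero and falls under the first case. The numerator is a list, evaluated by (S). The quotient has count $2+5+1$.
\end{proof}

\begin{theorem}\label{t:cr}
There is an absolute constant $C$ with the following property. For every datatype from Section~\ref{s:2} and every $G$ as in Theorem~\ref{t:main}, the value $\fl(x)$ can be computed for each real and imaginary part $x$ of each element of $R$ and of the normalized $U$, $\Sigma$, and $V$, by at most $C$ operations in total. Only working-precision additions, multiplications, divisions, square roots, $\fma$, comparisons, and exponent manipulations are used. The same holds for the directed roundings of $x$, and for its rounding to the working datatype with gradual underflow.
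\end{theorem}
\begin{proof}
Whether $\rho=0$, whether $\Delta=0$, and the sign of $A$ are decided exactly by (S). Let $h=(F+|A|)/2=r_{11}^2$ and $\Lambda=(F+\rho)/2=\sigma_1^2$. Let $\Delta'=\Delta$ if $\Delta\ne0$, and $\Delta'=1$ otherwise. By~\eqref{e:R} and~\eqref{e:UV}, every required $x$ is zero if $X=0$, and equals $X/\sqrt Y$ with $Y>0$ otherwise, where $X,Y\in\mathcal K$ are as follows.
\[
\begin{array}{lll}
x&X&Y\\\hline
r_{11}&h&h\\
r_{12}&|B|^2&4h|B|^2\\
r_{22}&|\Delta|^2&h|\Delta|^2\\
\sigma_1&\Lambda&\Lambda\\
\sigma_2&|\Delta|^2&\Lambda|\Delta|^2\\
\text{in }V&\text{the matching part of $w$ or }w^\perp&\|w\|_2^2\\
\text{in }u&\text{the matching part of }Gw&\Lambda\|w\|_2^2\\
\text{in }(\sg\Delta)u^\perp&\text{the matching part of }\Delta'(Gw)^\perp&\Lambda\|w\|_2^2|\Delta'|^2
\end{array}
\]
Lemma~\ref{l:K} detects $X=0$. Otherwise it yields $\ul x=\fl(\ul X/\fl(\sqrt{\ul Y}))$, with count $8+(8/2+1)+1=14$.

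Consecutive positive members of $\F$ have a ratio above $1+\eps$, and $(1+\eps)^{15}>\mathrm e^{14\lambda}$. So $\fl(|x|)$ is one of the $31$ members of $\F$ within $15$ places of $|\ul x|$. A midpoint $m$ between two of them is a list of length two. The sign of $|x|-m$ is that of $X^2-m^2Y\in\mathcal K$, which Lemma~\ref{l:K} finds exactly. A bisection with five such tests determines $\fl(|x|)$, and detects a tie if there is one.

One more test, with $m=\fl(|x|)$, locates $x$ relative to every member of $\F$. This determines the directed roundings. It also determines the rounding in the subnormal range, whose midpoints belong to $\F$. All lists arise from a fixed set of polynomial expressions, so their lengths are bounded by an absolute constant, and so is the number of operations.
\end{proof}

The constant $C$ is large, especially for a complex $U$. Theorem~\ref{t:cr} establishes what accuracy is attainable at a bounded cost, while Algorithm~\ref{a:svd} is the method intended for routine use.

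\section{Hard inputs and larger matrices}\label{s:4}
\subsection{Three hard inputs}
The hypothesis on underflow cannot simply be dropped from~\cite[Theorem~3.4]{Nov24}. In double precision, let
\[
G=\begin{bmatrix}2^{600}&-2^{599}\\2^{-600}&2^{-600}\end{bmatrix}.
\]
Under any prescaling, the tangent $c/a=2^{-1200}$ of the triangularizing rotation underflows to zero. The formula of~\cite[Sect.~3.2.2]{Nov24} for this sign pattern then gives $2^{-600}$ for $r_{22}\approx1.5\cdot2^{-600}$.

The second input shows why the singular vectors are computed from $G$ rather than from $R$.

\begin{proposition}\label{p:R}
Let $s<s'$ be consecutive positive members of $\F$ with $s^2\le2\eps+\eps^2<s'^2$, and let $G=\left[\begin{smallmatrix}1&-s\\s'&1\end{smallmatrix}\right]$. Then $G$ and $R$ have the same right singular vectors. The leading one makes an angle greater than $\pi/4-2\sqrt\eps$ with that of $\fl(R)$.
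\end{proposition}
\begin{proof}
Let $q=s'-s\in\F$. Then $q\le2\eps s$ and $s'\le(1+2\eps)s<1.5\sqrt\eps$. Here $A_V=q(s+s')>0$ and $B_V=2q>0$, so $V_+=I$. The angle $\psi$ of the leading right singular vector satisfies $\tan2\psi=2/(s+s')$, and thus $\psi>\pi/4-s'/2$.

Next, $1+\eps<r_{11}=\sqrt{1+s'^2}<1+2\eps$. Also, $r_{22}=(1+ss')/r_{11}>1$ since $2s>s'$, and $r_{22}<\sqrt{h_2}\le1+\eps$. Therefore $\fl(R)=\left[\begin{smallmatrix}1+2\eps&r\\0&1\end{smallmatrix}\right]$, with $0<r\le q$. For this matrix $A_V\ge4\eps$ and $0<B_V\le4\eps s(1+2\eps)$. Its angle is thus at most $s(1+2\eps)/2$, and the claim follows.
\end{proof}

The third input shows that no standard wider datatype can replace the exact tests in Theorem~\ref{t:cr}. In double precision, let $k=2^{51}+1$, $t=2^{-1074}$, and
\[
G=\begin{bmatrix}4k\cdot2^{970}&0\\3k\cdot2^{970}&t\end{bmatrix},\qquad m=5k\cdot2^{970}.
\]
Then $m>2^{1023}$ is a midpoint that rounds downwards, since $2^{53}<5k<2^{54}$ and $5k\equiv1\pmod4$. As $m^2<\sigma_1^2<m^2+t^2$, $\sigma_1$ must be rounded upwards, although $\sigma_1/m-1<2^{-4195}$. Rounding $\sigma_1$ first to any precision between $54$ and $4000$ bits gives $m$, and so the wrong final result.

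\subsection{The Kogbetliantz method on full matrices}
Let $G$ now be of order $n$, with a non-zero diagonal, and let $D=\diag(|g_{ii}|^{1/2})$. Denote by $\alpha=\alpha(G)$ the Frobenius norm of the off-diagonal part of $D^{-1}GD^{-1}$. For a pivot pair $(i,j)$, denote by $\omega$ the norm of the two elements of that matrix at $(i,j)$ and $(j,i)$.

A \emph{step} applies Algorithm~\ref{a:svd} to the pivot submatrix and overwrites the submatrix with $\ul\Sigma$. The rest of the pivot rows and columns is multiplied by $\ul U^*$ and $\ul V$, respectively, using (K) or (S). All elements are kept in $\F$. The analysis follows the scheme of Demmel and Veseli\'c~\cite{DV92}. Perturbation bounds like the first lemma are known~\cite{MH08}; a short proof is included to fix the constant.

\begin{lemma}\label{l:pert}
Let $D$ be positive diagonal, $S$ unitary diagonal, and $\|E_0\|_2,\|E_1\|_2\le0.55$. Then the logarithms of the $l$th singular values of $D(S+E_0)D$ and $D(S+E_1)D$ differ by at most $7\|E_1-E_0\|_F$, for every $l$.
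\end{lemma}
\begin{proof}
After multiplying by $S^*$ and permuting symmetrically, $S=I$ and the diagonal of $D$ is non-increasing. Let $H=I+E$, with $E$ on the segment from $E_0$ to $E_1$. Split a matrix $Z$ into its strictly lower part $X$ and its upper part $Y$. Then
\[
\|XH+HY\|_F=\|Z+XE+EY\|_F\ge(1-0.55\sqrt2)\|Z\|_F.
\]
So the linear map $Z\mapsto XH+HY$ is invertible, and $E_1-E_0=XH+HY$ for some $X$ and $Y$ with $\|X\|_F+\|Y\|_F\le\sqrt2\|Z\|_F\le7\|E_1-E_0\|_F$.

The derivative of the non-singular matrix $K=DHD$ along the segment is therefore $X'K+KY'$, where $X'=DXD^{-1}$ and $Y'=D^{-1}YD$. By the ordering of $D$, $|X'|\le|X|$ and $|Y'|\le|Y|$ elementwise. To first order in $t$, $K$ changes to $(I+tX')K(I+tY')$. Hence each $\ln\sigma_l$ changes at a rate of at most $\|X'\|_2+\|Y'\|_2\le7\|E_1-E_0\|_F$.
\end{proof}

\begin{lemma}\label{l:T}
Let $\widehat G=U\Sigma V^*$ be a pivot submatrix with $\omega<1$, and $\widehat D$ the matching part of $D$. Then $T_U=\Sigma^{-1/2}U^*\widehat D$ and $T_V=\Sigma^{-1/2}V^*\widehat D$ have spectral norms of at most $(1-\omega)^{-1/2}$.
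\end{lemma}
\begin{proof}
A unitary scaling of the rows leaves these norms unchanged. So let $\widehat G=\widehat D\left[\begin{smallmatrix}1&x\\y&1\end{smallmatrix}\right]\widehat D$, where $\widehat D^2=\diag(q_1,q_2)$ and $|x|^2+|y|^2=\omega^2$. The positive definite matrix $W=(T_U^*T_U)^{-1}=\widehat D^{-1}U\Sigma U^*\widehat D^{-1}$ has determinant $\delta=|1-xy|\ge1-\omega^2$. From $(\sigma_1+\sigma_2)U\Sigma U^*=\widehat G\widehat G^*+\sigma_1\sigma_2I$ it follows that
\[
(\sigma_1+\sigma_2)\tr W=q_1(1+|y|^2)+q_2(1+|x|^2)+\delta(q_1+q_2).
\]
Since $\sigma_1+\sigma_2\ge|\tr\widehat G|=q_1+q_2$, it holds $\tr W\le1+\omega^2+\delta$. For $\omega<t\le1$,
\[
\det(W-(1-t)I)\ge(1-t)^2-(1-t)(1+\omega^2+\delta)+\delta\ge t^2-\omega^2>0.
\]
Thus no eigenvalue of $W$ is below $1-\omega$. For $T_V$, apply this to $\widehat G^*$.
\end{proof}

\begin{theorem}\label{t:step}
Let $G$ be real or complex, with $\alpha\le1/2$. For any pivot pair, the result $\ul{G'}$ of a step has a non-zero diagonal, and
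\[
\left|\ln\frac{\sigma_l(\ul{G'})}{\sigma_l(G)}\right|\le340\eps,\quad1\le l\le n,\qquad
\alpha(\ul{G'})^2\le(1+150\eps)\frac{\alpha^2-\omega^2}{1-\omega}.
\]
\end{theorem}
\begin{proof}
Let $G'$ be the result of the exact step with the SVD from Theorem~\ref{t:main}. It has the same singular values as $G$. Outside the pivot submatrix, the scaled pivot rows are multiplied by $T_U$, and the scaled pivot columns by $T_V^*$. By Lemma~\ref{l:T},
\[
\alpha(G')^2\le\alpha_*^2:=(\alpha^2-\omega^2)/(1-\omega)\le0.3,
\]
where the last inequality holds because $\omega^2-0.3\omega+0.05>0$.

Scale $\ul{G'}-G'$ by the diagonal scaling of $G'$. Each term of an updated element has count at most $44+2$. So, if $Z$ holds the old scaled pivot rows without the pivot columns, their scaled error is at most $47\eps|T_U||Z|$ elementwise. The same holds for the columns, with $T_V$. As $\|T\|_F\le\sqrt2\|T\|_2$ for order two, the off-diagonal error has Frobenius norm at most $67\eps\alpha_*$. The two new diagonal elements have counts at most $5$ and $9$, and contribute at most $10.4\eps$.

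The total is below $48\eps$, and $\sqrt{0.3}+48\eps<0.55$. Lemma~\ref{l:pert} now gives the first bound. Rescaling by the computed diagonal gives $\alpha(\ul{G'})\le(1+67\eps)\mathrm e^{4.5\lambda}\alpha_*$, which implies the second.
\end{proof}

\begin{corollary}\label{c:n}
Let $n^2\eps\le10^{-3}$ and $\alpha(G)\le1/(2n)$. Suppose that each pivot satisfies $\omega\ge\alpha/n$ in the current iterate, as the pair with the largest $\omega$ does. After $k=\lceil8n^2\ln(1/\eps)\rceil$ steps, the moduli $d_1\ge\dots\ge d_n$ of the diagonal elements satisfy $|\ln(d_l/\sigma_l(G))|\le(340k+7)\eps$, regardless of $D$.
\end{corollary}
\begin{proof}
While $\alpha\le1/(2n)$, it holds $\alpha^2\le\omega/2$. Hence
\[
\alpha_*^2=\alpha^2-\frac{\omega(\omega-\alpha^2)}{1-\omega}\le\alpha^2-\frac{\omega^2}2\le\Bigl(1-\frac1{2n^2}\Bigr)\alpha^2.
\]
By Theorem~\ref{t:step}, each computed step multiplies $\alpha^2$ by at most $1-1/(4n^2)$, so finally $\alpha\le\eps$. Sum the bounds of the $k$ steps, and discard the remaining off-diagonal part by Lemma~\ref{l:pert}.
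\end{proof}

\section{Conclusions and future work}\label{s:5}
With exponent--mantissa pairs, every element of the SVD of a finite real or complex matrix of order two can be computed to high relative accuracy in the working precision, and can even be correctly rounded at a bounded cost. The singular vectors have to be obtained from $G$ itself, since a rounded triangular factor may no longer determine them.

The results are analytical, and neither method has been implemented or timed. The constants of Algorithm~\ref{a:svd} are not claimed to be sharp, least of all the one for a complex $U$. It also remains open whether an analogue of Corollary~\ref{c:n} holds for cyclic and parallel pivot strategies on full matrices.

\end{document}
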